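\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Def}{def}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}

\title{Region of attraction and convergence rate of dense regular shield formations on virtual surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the gradient law of Guinaldo et al., which deploys $N$ agents as a shield over a virtual surface and is known to converge from an unspecified neighborhood of the target. We consider almost uniform shields made of well-shaped triangles, with small spacing $h\asymp N^{-1/2}$. The surface gain must be at least a fixed multiple of $\kappa_1h^2$, where $\kappa_1$ is the formation gain. Every infinitesimal isometry of the covered region must come from a rigid symmetry of the surface equation, as happens on all ellipsoids and hyperboloids. Under these assumptions, all agents may be displaced simultaneously by a fraction of the spacing that is independent of $N$. The team then recovers the target, up to symmetry, without collisions and at an exponential rate of order $\kappa_1N^{-2}$. This order is optimal for each such shield, and the order of the admissible displacement is optimal over the class of these shields. Slowly varying displacements along the surface may be larger by a positive power of $N$. The target need not be generic or Delaunay.
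\end{abstract}

\section{Introduction}
In distance-based formation control, each agent moves so as to restore prescribed distances to a few neighbors \cite{Krick,Oh}. Guinaldo, S\'anchez-Moreno, Zaragoza and Ma\~nas-\'Alvarez \cite{G} added a term that attracts the agents to a quadric, so that a team of aerial vehicles forms a shield around an area of interest. Their main result \cite[Theorem~2]{G} states that a Delaunay formation on the quadric is locally asymptotically stable. It gives neither the size of the region of attraction nor the speed of convergence. Both matter when the team is large.

The local theory for a fixed team is well developed. Infinitesimal rigidity gives exponential convergence \cite{Krick,Sun}, and Theran et al.\ \cite{Theran} recently gave a spectral criterion for a general family of controllers. For analytic potentials, local convergence follows from the \L ojasiewicz inequality even without rigidity \cite{AK}. The neighborhoods in these results depend on the formation, and no bound uniform in $N$ is given. Combinatorial criteria for rigidity on surfaces \cite{NOP1,NOP2} and under linear constraints \cite{CGJN} concern generic positions, so they do not certify a particular design.

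Global results exist in other settings. For planar triangulated Laman graphs, almost every trajectory of suitable gradient laws reaches one of $2^{N-2}$ shapes \cite{Chen}. Almost global planar control is possible with additional virtual states \cite{Zhao}. The squared-distance potential of a complete graph has no spurious minima once the ambient dimension is suitably enlarged \cite{Cris}. Controllers inspired by continuum mechanics are proposed in \cite{Cao}. None of these results concerns the law of \cite{G} on a sparse mesh.

In this paper we keep that law unchanged and estimate its region of attraction uniformly in $N$. We work with dense, almost uniform shields of spacing $h$, under a symmetry assumption on the surface and a lower bound on the surface gain. Theorem~\ref{thm:gap} gives the rank of the constraint Jacobian and the exact order of the slowest mode. Theorem~\ref{thm:main}, the main result, shows that errors of size $ch$ at all agents simultaneously are corrected exponentially and without collisions, with $c$ independent of $N$. For some of these shields an error of size at most $2h$ at a single agent is never corrected. For them, no Euclidean ball about the target in $\R^{3N}$ can certify simultaneous errors larger than $2h/\sqrt N$. The theorem thus gains a factor of order $\sqrt N$ over every such estimate.

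The tools come from elasticity and from parabolic regularity theory. Passing from a spring network to Korn's inequality, and averaging local rigid motions, are established ideas \cite{Schmidt,Brenner}. We also use Widman's hole-filling argument \cite{Widman} and Campanato's comparison method \cite{Camp}. The closest analytic precedents are the heat kernel bounds for rough time-independent operators in two dimensions \cite{AMT,Kim} and their stability under small perturbations \cite{HK}. We prove estimates of this type on irregular curved networks with a stiff normal constraint, and use them to control the nonlinear flow. To our knowledge, the resulting bound on the region of attraction is new.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:shield} describes the admissible shields. Section~\ref{sec:law} contains the stability results, Section~\ref{sec:ex} gives examples and shows optimality, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendix.

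\section{Preliminaries}\label{sec:pre}
\subsection{Differential geometry}
Let $f:\R^3\to\R$ be smooth and let $\cS=\{f=0,\ \nabla f\ne0\}$. We write $\nu=\nabla f/|\nabla f|$ for the unit normal and $P=I-\nu\nu^\top$ for the tangential projection. A \emph{region} is a compact set $\Omega\subset\cS$ that is the closure of a nonempty connected open subset of $\cS$ with Lipschitz, possibly empty, boundary.

For a tangent field $X$, let $\nabla X$ be its derivative along the surface and let $\Def X=\sym(P\nabla X)$ be its strain. A \emph{Killing field} of $\Omega$ is a tangent field with zero strain in the interior of $\Omega$. We use Korn's inequalities: every tangent field $X\in H^1(\Omega)$ satisfies
\begin{equation}\label{eq:korn}
\|X\|_{H^1}\le C\big(\|\Def X\|_{L^2}+\|X\|_{L^2}\big),\qquad
\min_{K\ \mathrm{Killing}}\|X-K\|_{H^1}\le C\|\Def X\|_{L^2},
\end{equation}
where $C$ depends only on $\Omega$. The first is the planar inequality for Lipschitz domains \cite{Nitsche}, applied in charts to the covariant components of $X$; see \cite[Section~2.6]{Ciarlet}. The second follows from the first by Rellich's theorem.

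Let $\Gamma$ be the identity component of the group of rigid motions $g$ of $\R^3$ with $f\circ g=f$. Let $\g$ be its Lie algebra, viewed as a space of vector fields, and let $s=\dim\g$. Restriction to $\Omega$ embeds $\g$ in the space of Killing fields.

\subsection{Graph theory}
The sensing graph $\mathcal G=(\mathcal V,\cE)$ is undirected, has $N$ vertices, and has neighbor sets $\cN_i$. For $u\in(\R^3)^N$ we put
\[
u_{ij}=u_i-u_j,\qquad \|u\|^2=\sum_i|u_i|^2,\qquad \|u\|_\infty=\max_i|u_i|,\qquad
|\nabla u|_i^2=\sum_{j\in\cN_i}|u_{ij}|^2 .
\]
Sums over $\cE$ count each edge once.

\section{Problem description}\label{sec:prob}
\subsection{Agents model and gradient control}
The agents are single integrators with positions $p_i\in\R^3$ and targets $p_i^*\in\Omega$. The potential of \cite{G} is
\[
W=\frac{\kappa_1}4\sum_{ij\in\cE}\big(|p_{ij}|^2-|p^*_{ij}|^2\big)^2+\frac{\kappa_2}4\sum_if(p_i)^2,\qquad \kappa_1,\kappa_2>0,
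\]
and the closed loop is
\begin{equation}\label{eq:law}
\dot p_i=-\nabla_{p_i}W=-\kappa_1\sum_{j\in\cN_i}\big(|p_{ij}|^2-|p^*_{ij}|^2\big)p_{ij}-\frac{\kappa_2}2f(p_i)\nabla f(p_i).
\end{equation}
The targets enter only through the prescribed distances. Since $W$ is invariant under $\Gamma$, the objective is convergence to a point of the orbit $\Gamma p^*$. When $s=0$ this orbit is the single point $p^*$.

\subsection{Shield model}
\begin{assumption}\label{ass}
Every Killing field of $\Omega$ is the restriction of an element of $\g$.
\end{assumption}

The next proposition covers the three shield models of \cite[Table~1]{G}.

\begin{proposition}\label{prop:quad}
Let $f(x)=x^\top Qx-1$ with $Q$ symmetric and invertible. Then Assumption~\ref{ass} holds for every region, and $s=0,1,3$ when $Q$ has three, two or one distinct eigenvalues, respectively. It also holds for the band between two parallels of a circular cylinder ($s=2$), or of a circular cone away from its apex ($s=1$), given by its quadratic equation.
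\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Problem statement}
\textbf{Problem 1.} \emph{For a fixed region $\Omega$ and a large team spread almost uniformly over it, determine how far the agents may start from their targets, and how fast \eqref{eq:law} restores the formation, as functions of $N$.}

\section{Shield building}\label{sec:shield}
We first give a precise meaning to an almost uniform shield.

\begin{definition}
Let $\Lambda\ge1$. The pair $(\mathcal G,p^*)$ is a \emph{$\Lambda$-regular shield with spacing $h$} if there is a family of triangles of $\mathcal G$, called faces, that covers all vertices, and the following hold.
\begin{itemize}
\item[(R1)] Distinct targets are at least $h/\Lambda$ apart, and every point of $\Omega$ is within $h$ of a target.
\item[(R2)] Every edge has length at most $h$, and every angle of a face is at least $1/\Lambda$.
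\item[(R3)] Any two faces having vertices within $4h$ of each other are joined by a chain of at most $\Lambda$ faces, in which consecutive faces share an edge.
\end{itemize}
\end{definition}

Faces may overlap, and edges need not belong to faces. From now on, $c,C$ denote positive constants that depend only on $f$, $\Omega$ and $\Lambda$. The same holds for the constants implied by $O(\cdot)$ and $\asymp$. We always assume $h\le h_0$, where $h_0\le 1$ is a sufficiently small constant of this kind.

\begin{proposition}\label{prop:tri}
Let $\mathcal G$ be the graph of a triangulated surface $\Sigma\subset\R^3$ whose vertices are the targets. Suppose that (R1) holds, that all circumradii are at most $h/2$, and that some homeomorphism $\Omega\to\Sigma$ moves no point by more than $\Lambda h$. Then the shield is $C$-regular.
\end{proposition}
\begin{proof}
The law of sines gives (R2). For (R3), choose an interior point in each of the two faces. Their preimages are $O(h)$ apart. Since $\Omega$ is Lipschitz, they are joined in its interior by a path of diameter $O(h)$ that avoids the preimages of the vertices. The image of this path passes from face to face across edges. By (R1) it meets a bounded number of faces.
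\end{proof}

Section~\ref{sec:ex} applies this proposition to Delaunay triangulations. For the analysis we measure lengths in units of $h$. Put $x_i=p_i^*/h$, $\nu_i=\nu(p_i^*)$ and $P_i=P(p_i^*)$. Taylor's formula gives
\begin{equation}\label{eq:flat}
|\nu_i-\nu_j|\le Ch|x_{ij}|,\qquad |\nu_i\cdot x_{ij}|\le Ch|x_{ij}|^2 .
\end{equation}
Given an agent $o$, let $B_r=\{i:|x_i-x_o|\le r\}$. All estimates are uniform in $o$.

\begin{lemma}\label{lem:geo}
A $\Lambda$-regular shield has the following properties.
\begin{itemize}
\item[(a)] Degrees are bounded, $N\asymp h^{-2}$, and $\#B_r\asymp r^2$ for $1\le r\le1/h$. Any two agents $i,j$ are joined by a path with at most $C|x_{ij}|$ edges.
\item[(b)] On a fixed finite-dimensional space of Lipschitz maps $Y:\Omega\to\R^3$, one has $\sum_i|Y(p_i^*)|^2\asymp N\max_\Omega|Y|^2$. Here the constants, including $h_0$, may depend on the space.
\item[(c)] There is a constant $M\ge8$ such that, for $M\le r\le1/(Mh)$, we have $\#(B_{4r}\setminus B_{3r})\ge cr^2$ and
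\[
\sum_{B_{4r}}|u_i-\bar u|^2\le Cr^2\sum_{B_{Mr}}|\nabla u|_i^2,\qquad
\sum_{B_{4r}\setminus B_r}|u_i-\bar u|^2\le Cr^2\sum_{B_{Mr}\setminus B_{r/M}}|\nabla u|_i^2 .
\]
In each inequality, $\bar u$ is the mean of $u$ over the set on the left.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Control law}\label{sec:law}
Throughout this section, Assumption~\ref{ass} holds and the shield is $\Lambda$-regular with $h\le h_0$. Define
\[
w=\frac{p-p^*}h,\qquad \tau=\kappa_1h^2t,\qquad \gamma=\frac{\kappa_2}{\kappa_1h^2},\qquad \widehat W=\frac W{\kappa_1h^4}.
\]
From here on a dot denotes $d/d\tau$. The law \eqref{eq:law} becomes $\dot w=-\nabla_w\widehat W$, that is,
\begin{equation}\label{eq:w}
\dot w_i=-\sum_{j\in\cN_i}\big(2x_{ij}\cdot w_{ij}+|w_{ij}|^2\big)(x_{ij}+w_{ij})-\frac\gamma{2h}f(p_i)\nabla f(p_i).
\end{equation}
The Hessian of $W$ at $p^*$ is $\kappa_1h^2L$, where $L$ is the symmetric matrix given by
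\[
\langle Lu,u\rangle=2S(u)+\sum_i\gamma_i(\nu_i\cdot u_i)^2,\qquad
S(u)=\sum_{ij\in\cE}(x_{ij}\cdot u_{ij})^2,\qquad \gamma_i=\frac\gamma2|\nabla f(p_i^*)|^2 .
\]
Its kernel contains the $s$-dimensional space $\cK=\{(K(p_i^*))_i:K\in\g\}$. Let $\Pi$ be the orthogonal projection onto $\cK$. We measure deformations by
\[
|Du|_i^2=|\nabla u|_i^2+\gamma(\nu_i\cdot u_i)^2+h^2|u_i|^2,\qquad \|Du\|^2=\sum_i|Du|_i^2 .
\]

\subsection{Stability analysis}
We begin with a discrete Korn inequality.

\begin{lemma}\label{lem:korn}
If $\nu_i\cdot v_i=0$ for all $i$ and $v\perp\cK$, then $\|Dv\|^2\le CS(v)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $J$ be the Jacobian at $p^*$ of the constraint map $p\mapsto\big((|p_{ij}|^2)_{ij\in\cE},(f(p_i))_i\big)$.

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass}, every $\Lambda$-regular shield with $h\le h_0$ has $\rank J=3N-s$. For all positive gains, the smallest positive eigenvalue of the Hessian of $W$ at $p^*$ satisfies
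\[
\lambda\asymp\min\{\kappa_1h^4,\kappa_2\}.
\]
\end{theorem}
\begin{proof}
Put $n_i=\nu_i\cdot u_i$ and write $u=\Pi u+v+(n_i\nu_i)_i$. Then $v$ is tangent and orthogonal to $\cK$. By Lemma~\ref{lem:korn} and \eqref{eq:flat},
\begin{equation}\label{eq:split}
h^2\|v\|^2\le\|Dv\|^2\le CS(v)\le C\big(S(u)+h^2\|n\|^2\big).
\end{equation}
For $u\perp\cK$ this gives $\|u\|^2\le C(h^{-2}S(u)+\|n\|^2)$. The Hessian form is comparable to $\kappa_1h^2S(u)+\kappa_2\|n\|^2$. Hence $\ker J=\ker L=\cK$, and the lower bound on $\lambda$ follows.

For the upper bound, apply the min--max principle and Lemma~\ref{lem:geo}(b) to $\g\oplus\R Y$. If $Y\notin\g$ is a fixed smooth tangent field, the Rayleigh quotients on this space are $O(\kappa_1h^4)$. If $Y$ is a constant vector that is not tangent to all of $\Omega$, they are $O(\kappa_2)$.
\end{proof}

For the nonlinear analysis we assume in addition that
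\begin{equation}\label{eq:gain}
\kappa_2\ge\kappa_1h^2/\Lambda,\qquad\text{that is,}\qquad\gamma\ge1/\Lambda .
\end{equation}
The tuning recommended in \cite{G} has $\gamma\asymp1$. Our constants do not depend on $\gamma$. Lemma~\ref{lem:geo}(b) gives $\|D\Pi u\|\le Ch\|\Pi u\|$, and the normal part of $u$ satisfies $\|D(n\nu)\|^2\le C\gamma\|n\|^2$. With \eqref{eq:split}, this proves the first of the following bounds. The second is immediate.
\begin{equation}\label{eq:gard}
\|Du\|^2\le C\big(\langle Lu,u\rangle+h^2\|\Pi u\|^2\big),\qquad
|\langle Lu,\phi\rangle|\le C\sum_i|Du|_i|D\phi|_i .
\end{equation}

Two measures of the error will be used. For $0<\alpha<1$, let
\begin{align*}
\varrho(p)&=\max\Big\{\max_i\frac{|f(p_i)|}h,\ \ h\|w\|_\infty,\ \ \max_{ij\in\cE}|w_{ij}|\Big\},\\
\delta_\alpha(p)&=\max\Big\{\max_i\frac{|f(p_i)|}h,\ \ h^\alpha\|w\|_\infty,\ \ \max_{i\ne j}\frac{|w_{ij}|}{|x_{ij}|^\alpha}\Big\}.
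\end{align*}
Note that $\varrho\le\delta_\alpha$. The flow is close to its linearization while $\varrho$ is small. The difficulty is to keep $\varrho$ small, because $\widehat W$ may start at order $N$, while folding one triangle may cost only $O(1)$. We must show that the energy does not concentrate.

We first straighten the surface near each target. For $q$ near $\Omega$, let $\pi(q)\in\cS$ be the point reached by following the field $-\nabla f/|\nabla f|^2$ for time $f(q)$. For $z\in\cS$ near $\Omega$ and small $y$, put
\begin{equation}\label{eq:coord}
\Theta(z,y)=P(z)\big(\pi(z+y)-z\big)+\frac{f(z+y)}{|\nabla f(z)|}\,\nu(z),\qquad
u_i=\frac1h\Theta(p_i^*,hw_i).
\end{equation}
In the next four lemmas, $u$ denotes these coordinates of a solution and $\epsilon>0$ is a sufficiently small constant. Their proofs are in the Appendix.

\begin{lemma}\label{lem:coord}
If $\varrho=\varrho(p)\le\epsilon$, then:
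\begin{itemize}
\item[(a)] $|u_i-w_i|\le C\varrho|w_i|$ and $|u_{ij}-w_{ij}|\le C\varrho\big(|w_{ij}|+h|x_{ij}||w_i|\big)$ for all $i,j$. Moreover, $\widehat W\le C\|Du\|^2$.
\item[(b)] $|\langle\dot u+Lu,\phi\rangle|\le C\varrho\sum_i|Du|_i|D\phi|_i$ for every $\phi\in(\R^3)^N$.
\item[(c)] $\dot u_i=F_i-\frac\gamma2|\nabla f(p_i)|^2(\nu_i\cdot u_i)\nu_i$, where $|F_i|\le C(|\nabla u|_i+h|u_i|)$.
\end{itemize}
\end{lemma}

Given an agent $o$ and a time $\tau_0$, define the local energies
\[
E(u,r)=\sum_{i\in B_r}|Du|_i^2,\qquad \Phi(u,r)=\int_{\tau_0-r^2}^{\tau_0}E(u(\tau),r)\,d\tau .
\]
The following estimate prevents concentration. It is sufficient because its exponent exceeds $2$, the dimension of the shield.

\begin{lemma}\label{lem:decay}
There is a constant $\alpha\in(0,1)$ with the following property. If $1\le l\le r\le1/h$ and $\varrho\le\epsilon$ on $[\tau_0-r^2,\tau_0]$, then
\[
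\Phi(u,l)\le C(l/r)^{2+2\alpha}\Phi(u,r).
\]
\end{lemma}

We fix this $\alpha$ from now on.

\begin{lemma}\label{lem:point}
Suppose that $\varrho\le\epsilon$ on $[0,\tau_0]$, where $\tau_0\le h^{-2}$. Then, at time $\tau_0$,
\begin{equation}\label{eq:short}
\varrho\le C\delta_\alpha(p(0)),\qquad \|u\|_\infty\le C\|u(0)\|_\infty .
\end{equation}
If $\tau_0=h^{-2}$, then at that time also
\begin{equation}\label{eq:smooth}
\varrho\le Ch^{1+\alpha}\|u(0)\|,\qquad \|u\|_\infty\le Ch\|u(0)\| .
\end{equation}
\end{lemma}

Let $|g-\id|$ denote the distance of a rigid motion from the identity, in a fixed norm on affine maps. Directly from the definition, for $g\in\Gamma$ with $|g-\id|\le1$ and $\varrho(p)\le1$,
\begin{equation}\label{eq:move}
\varrho(g^{-1}p)\le C\big(\varrho(p)+|g-\id|\big).
\end{equation}

\begin{lemma}\label{lem:PL}
If $\varrho(p)\le\epsilon$, then $\|\nabla_w\widehat W\|^2\ge ch^2\widehat W$. If $p$ is also an equilibrium, then $p=gp^*$ for some $g\in\Gamma$ with $|g-\id|\le C\varrho(p)$.
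\end{lemma}

These lemmas lead to the main result, which we state in the original variables.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Lambda\ge1$. There are constants $h_0,\epsilon_0,c,C>0$ and $\alpha\in(0,1)$, depending only on $f,\Omega,\Lambda$, with the following property. Take any $\Lambda$-regular shield with spacing $h\le h_0$, any gains with $\kappa_2\ge\kappa_1h^2/\Lambda$, and any initial state with $\delta:=\delta_\alpha(p(0))\le\epsilon_0$. Then the solution of \eqref{eq:law} converges to a point $p^\infty\in\Gamma p^*$, and for all $t\ge0$,
\begin{align}
\|p(t)-p^\infty\|_\infty&\le Ce^{-c\kappa_1h^4t}\,\|p(0)-p^*\|_\infty,\label{eq:main1}\\
|p_{ij}(t)-p^*_{ij}|&\le C\delta\,|p^*_{ij}|\le\tfrac12|p^*_{ij}|\qquad\text{for all }i\ne j.\label{eq:main2}
\end{align}
In particular, no two agents collide. The condition on the initial state holds whenever
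\[
|p_i(0)-p_i^*|\le ch\qquad\text{for every agent }i .
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The set $\{\delta_\alpha\le\epsilon_0\}$ also contains much larger errors. One may slide the team along a fixed smooth tangent field for a time equal to a small multiple of $h^{1-\alpha}$, and then add arbitrary errors of size $ch$. Agents then start on the order of $N^{\alpha/2}$ spacings away from their targets.
\end{remark}

\subsection{Truncated surfaces}
To keep the agents above the ground, \cite{G} adds a repulsive term that acts only below a threshold height. Estimate \eqref{eq:main1}, used at times $0$ and $t$, gives $\|p(t)-p^*\|_\infty\le C\|p(0)-p^*\|_\infty$. If the targets clear the threshold by this amount, the repulsive term never acts, and Theorem~\ref{thm:main} holds for the modified law as well.

\section{Examples and optimality}\label{sec:ex}
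\subsection{Delaunay shields}
Let $\Omega$ be the unit upper hemisphere. Place equally spaced points on the equator, with a small distance $d$ between consecutive ones, and extend them to a maximal $d$-separated subset of $\Omega$. Triangulate the faces of the convex hull other than the base. This is a Delaunay triangulation: each face cuts off an open cap, smaller than a hemisphere, that contains no target.

The center of each such cap lies in $\Omega$. Otherwise, the part of the cap above the equator would lie in the cap centered on the equator that has the same equatorial arc. That cap has diameter at most $d$, so its closure cannot contain three $d$-separated points. Maximality now bounds every circumradius by $d$. Proposition~\ref{prop:tri} applies, with $h=2d$ and the radial projection, so these shields are regular with a constant independent of $d$. By the same proposition, their linear images are regular shields on any semi-ellipsoid.

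These shields can be modified to have an agent with only two neighbors. Choose a rim agent and delete its edges, with their faces, in order from one side until two edges remain. Each step removes a boundary face whose opposite vertex is interior. The result is still a triangulated disc to which Proposition~\ref{prop:tri} applies.

\subsection{Optimality of the rate and of the radius}
\begin{proposition}\label{prop:opt}
Consider a shield and gains as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\|p(t)-p^\infty\|_\infty\le C'e^{-\mu t}\|p(0)-p^*\|_\infty$ for some $C',\mu>0$ and all initial states near $p^*$, then $\mu\le C\kappa_1h^4$.
\item[(b)] If some agent has exactly two neighbors, there is an equilibrium outside $\Gamma p^*$ that differs from $p^*$ only at that agent, and by at most $2h$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Start at $p^*+av$, where $v$ is an eigenvector of the Hessian for $\lambda$. Divide the resulting bound on $\|p(t)-p(t+1)\|_\infty$ by $a$ and let $a\to0^+$. This gives $e^{-\lambda t}(1-e^{-\lambda})\le2C'e^{-\mu t}$ for all $t$. Hence $\mu\le\lambda$, and Theorem~\ref{thm:gap} applies.

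(b) The agent $i$ and its two neighbors form a face. The positions at the prescribed distances from the two neighbors form a circle of radius at most $h$. Its tangent at $p_i^*$ is normal to the face, and is therefore transverse to $\cS$ by (R2) and \eqref{eq:flat}. So $f$ changes sign on the circle and has a second zero there. Moving agent $i$ to that zero keeps $W=0$. The new state is not in $\Gamma p^*$, because an orientation-preserving rigid motion that fixes three noncollinear points is the identity.
\end{proof}

\subsection{Role of the assumptions}
Assumption~\ref{ass} cannot simply be omitted. On a band of a noncircular elliptic cylinder, the unit tangent $Y$ to the cross-sections is a Killing field that does not belong to $\g$. Let $\sigma$ parametrize the ellipse by arclength. The function
\[
l\mapsto\big(\sigma(a+l)-\sigma(a-l)\big)\cdot\big(\sigma'(a+l)-\sigma'(a-l)\big)
\]
is even and has no constant or quadratic term. Hence $p^*_{ij}\cdot(Y(p_i^*)-Y(p_j^*))=O(h^4)$ on edges. By min--max, the $(s+1)$-th smallest eigenvalue of the Hessian is only $O(\kappa_1h^8)$.

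Some condition on the targets is needed too. Take an ellipsoid with three distinct axes, in normal form, and let all targets lie in the union of the planes $x=0$ and $z=0$. Rotation about the $y$-axis is then tangent to the surface at every target. Thus $\rank J<3N$ for every graph with $N\ge3$, although $s=0$. The rank formula of \cite[Lemma~4]{G} therefore needs a hypothesis on the positions, and Theorem~\ref{thm:gap} supplies one.

\section{Conclusions}\label{sec:con}
For dense regular shields satisfying Assumption~\ref{ass} and \eqref{eq:gain}, the law of \cite{G} corrects simultaneous errors proportional to the spacing. It does so without collisions and at the sharp rate $\kappa_1h^4\asymp\kappa_1N^{-2}$.

The constants, including $h_0$ and $\alpha$, have not been computed, so the results do not certify a given small team. We have not shown that every output of the ring algorithm of \cite{G} is regular with a uniform constant. Optimality of the radius is proved only for shields with an agent of degree two. The best exponent $\alpha$, and the behavior when Assumption~\ref{ass} fails, remain to be determined.

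\section*{Appendix. Proofs}

\subsection*{Proof of Proposition \ref{prop:quad}}
Take $Q$ diagonal and put $m_k=x^\top Q^kx$, so that $m_1=1$ on $\cS$. The Gauss curvature is $\det Q/m_2^2$. A Killing field $X$ therefore annihilates $m_2$, and also the function
\[
\tfrac14|P\nabla m_2|^2=m_4-m_3^2/m_2=e_1m_3-e_2m_2+e_3-m_3^2/m_2 .
\]
Here $e_1,e_2,e_3$ are the elementary symmetric functions of the eigenvalues, and we used the Cayley--Hamilton theorem. It follows that $(e_1-2m_3/m_2)\,Xm_3=0$.

If the eigenvalues are distinct, a Vandermonde determinant shows that $(m_2,m_3)$ are local coordinates on $\cS$ off the coordinate planes. So $X$ vanishes on a dense set, and $X=0$.

If exactly two eigenvalues coincide, $m_2$ is a nonconstant affine function of the squared axial coordinate. On some open set we then have $X=aX_0$, where $X_0\ne0$ is the rotation field and $a$ is a function. The Killing equation gives $\sym(X_0\otimes\nabla a)=0$, so $a$ is locally constant. A Killing field on a connected surface is determined by its values on an open set, so $X\in\R X_0$. On a sphere, the rotations already attain the maximal dimension three.

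A band on a cylinder or cone is flat. Its Killing fields develop to planar ones that are invariant under the holonomy. For a cylinder the holonomy is a nonzero translation, which leaves only the translations. For a cone it is a rotation by an angle in $(0,2\pi)$, which leaves only the rotations about the apex. All these fields come from $\g$. \qed

\subsection*{Proof of Lemma \ref{lem:geo}}
Let $\widehat\Omega=\Omega/h$, and let $\Delta_i$ be its intersection with the ball of radius $1/(4\Lambda)$ about $x_i$. A ball of radius $r\le1/h$ centered on $\widehat\Omega$ meets it in area $\asymp r^2$. The sets $\Delta_i$ are disjoint, and the unit balls about the $x_i$ cover $\widehat\Omega$. This gives the counts in (a). It also gives the count in (c) for large $M$, since by connectedness $\widehat\Omega$ has a point at distance $7r/2$ from $x_o$.

Two targets $x_i,x_j$ are joined in $\widehat\Omega$ by a curve of length at most $C|x_{ij}|$. Sample the curve at unit steps, take the nearest targets, and apply (R3). This completes (a).

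In (b), the Lipschitz constant of $Y$ is at most $C\max|Y|$. So $|Y|\ge\frac12\max|Y|$ on a ball of fixed radius, and that ball contains at least $cN$ targets.

For (c), consider the functions
\[
(2-|x-x_i|)_+\,\min\Big\{1,\operatorname{dist}\Big(x,\bigcup_{j\ne i}\Delta_j\Big)\Big\}.
\]
Their sum is at least $1/(4\Lambda)$ on $\widehat\Omega$, as the term of the nearest target shows. Dividing by the sum gives a partition of unity $(\chi_i)$ with
\begin{equation}\label{eq:pu}
|\nabla\chi_i|\le C,\qquad \chi_i=1\text{ on }\Delta_i,\qquad \chi_i(x)=0\text{ for }|x-x_i|\ge2 .
\end{equation}
The function $U=\sum_i\chi_iu_i$ equals $u_i$ on $\Delta_i$. By (R3), $|\nabla U(x)|^2\le C\sum_{|x_i-x|\le C}|\nabla u|_i^2$. It therefore suffices to prove the corresponding Poincar\'e inequalities for $U$, and then take $M$ large.

Finitely many bi-Lipschitz charts of $\Omega$ reduce this to the intersection of a half-plane with a disc, or with an annulus of fixed ratio of radii, centered in the half-plane. Each concentric circle meets the half-plane in an arc containing the half-circle that faces away from the boundary. The Poincar\'e inequality on these arcs, combined with the one on the half-disc or half-annulus, gives a uniform constant. \qed

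\subsection*{Proof of Lemma \ref{lem:korn}}
Put
\[
\sigma_i^2=\sum_{j:\,|x_{ij}|\le\Lambda+1}\Big(\sum_{k\in\cN_j}(x_{jk}\cdot v_{jk})^2+h^2|Dv|_j^2\Big),\qquad \sigma^2=\sum_i\sigma_i^2 .
\]
Then $h^2\|Dv\|^2\le\sigma^2\le C(S(v)+h^2\|Dv\|^2)$. Since $h$ is small, it suffices to prove $\|Dv\|\le C\sigma$.

\emph{Local rigid motions.} Fix $i$ and a face containing it, and project positions and velocities by $P_i$. By \eqref{eq:flat}, the faces in the chains of (R3) remain uniformly nondegenerate, and their edges satisfy
\[
P_ix_{jk}\cdot P_iv_{jk}=x_{jk}\cdot v_{jk}+O(h|v_{jk}|)=O(\sigma_i).
\]
On each projected face, the velocities thus differ by $O(\sigma_i)$ from an infinitesimal rigid motion of the plane. Such a motion is controlled by its values at the two ends of an edge. Following the chains, we find $\omega_i\in\R$ with
\begin{equation}\label{eq:loc}
|P_iv_{ij}-\omega_i\,\nu_i\times x_{ij}|\le C\sigma_i\qquad\text{whenever }|x_{ij}|\le4 .
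\end{equation}
For these $j$, the chains also give $h|v_{ij}|\le C\sigma_i$. Taking $j\in\cN_i$ yields $h|\omega_i|\le C\sigma_i$. Comparing \eqref{eq:loc} with the same estimate based at $j$ now gives $|\omega_i-\omega_j|\le C(\sigma_i+\sigma_j)$.

Let $R_i(x)=v_i+\omega_i\nu_i\times(x-x_i)$. Then
\[
R_i(x)-R_j(x)=v_{ij}-\omega_i\nu_i\times x_{ij}+(\omega_i\nu_i-\omega_j\nu_j)\times(x-x_j).
\]
Writing $P$ and $\nu$ also for the projection and normal of $\widehat\Omega$, we conclude that $|P(R_i-R_j)|\le C(\sigma_i+\sigma_j)$ on the common support of $\chi_i$ and $\chi_j$.

\emph{Interpolation.} With $\chi_i$ as in \eqref{eq:pu}, let $U=\sum_i\chi_iR_i$ and $X=PU$. Each $R_i$ has a skew derivative, so
\[
\Def X=\sym\Big(\sum_jPR_j\otimes\nabla\chi_j\Big)-(\nu\cdot U)\nabla\nu .
\]
On the support of $\chi_i$ we may replace $R_j$ by $R_j-R_i$ in the sum, because $\sum_j\nabla\chi_j=0$. Also $|\nabla\nu|\le Ch$, and $|\nu\cdot R_j|\le Ch(|v_j|+|\omega_j|)$ on the support of $\chi_j$. Since $h^2|v_j|\le\sigma_j$, we obtain
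\begin{equation}\label{eq:X}
\int_{\widehat\Omega}|\Def X|^2\le C\sigma^2,\qquad h^2\int_{\widehat\Omega}|X|^2\le C(\sigma^2+h^2\|v\|^2).
\end{equation}
On $\Delta_i$ we have $X=PR_i$, and hence
\begin{equation}\label{eq:back}
|\omega_i|\le C(|\nabla X|+h|v_i|),\qquad h|X-v_i|\le C\sigma_i\qquad\text{on }\Delta_i .
\end{equation}

\emph{Korn's inequalities.} After rescaling, the first inequality in \eqref{eq:korn} and \eqref{eq:X} give $\int|\nabla X|^2\le C(\sigma^2+h^2\|v\|^2)$. On edges, \eqref{eq:loc} and the tangency of $v$ give $|v_{ij}|\le C(\sigma_i+|\omega_i|+h|v_j|)$. With \eqref{eq:back}, this shows
\[
\|Dv\|^2\le C(\sigma^2+h^2\|v\|^2).
\]
The second inequality in \eqref{eq:korn} and Assumption~\ref{ass} give $K\in\g$ with $h^2\int|X(x)-K(hx)|^2\le C\sigma^2$. Let $|K|=\max_\Omega|K|$ and $k=(K(p_i^*))_i$. By \eqref{eq:X}, $|K|^2\le C(\sigma^2+h^2\|v\|^2)$, so $h|K|\le C\sigma$. On $\Delta_i$ we have $|K(hx)-k_i|\le Ch|K|$. Using $v\perp k$ and \eqref{eq:back},
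\[
h^2\|v\|^2\le h^2\|v-k\|^2\le C(\sigma^2+Nh^4|K|^2)\le C\sigma^2 .
\]
Thus $\|Dv\|\le C\sigma$. \qed

\subsection*{Proof of Lemma \ref{lem:coord}}
The map $\pi$ fixes $\cS$ and is constant along gradient lines of $f$. Hence $\Theta(z,0)=0$ and $\partial_y\Theta(z,0)=I$ for all $z$. The smooth map $\Xi=\Theta-y$ therefore satisfies
\[
|\Xi|+|\partial_z\Xi|\le C|y|^2,\qquad |\partial_y\Xi|+|\partial_z\partial_y\Xi|\le C|y|,\qquad |\partial_y^2\Xi|\le C .
\]
The first two claims in (a) follow. In particular, $|w_{ij}|\le C(|\nabla u|_i+h|u_i|)$ on edges. Together with the exact identity $f(p_i)=h|\nabla f(p_i^*)|\,\nu_i\cdot u_i$, this gives $\widehat W\le C\|Du\|^2$.

Let $Z_i=\partial_y\Theta(p_i^*,hw_i)$, so that $\dot u_i=Z_i\dot w_i$. Then $|Z_i-I|\le C\varrho$, and $|Z_i-Z_j|\le C\varrho h$ on edges. From \eqref{eq:coord},
\[
Z_i\nabla f(p_i)=\frac{|\nabla f(p_i)|^2}{|\nabla f(p_i^*)|}\,\nu_i .
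\]
Multiplying \eqref{eq:w} by $Z_i$ proves (c), and shows that
\begin{align*}
-\langle\dot u,\phi\rangle={}&\sum_{ij\in\cE}\big(2x_{ij}\cdot w_{ij}+|w_{ij}|^2\big)(x_{ij}+w_{ij})\cdot\big(Z_i^\top\phi_i-Z_j^\top\phi_j\big)\\
&+\frac\gamma2\sum_i|\nabla f(p_i)|^2(\nu_i\cdot u_i)(\nu_i\cdot\phi_i).
\end{align*}
In each edge term, the vector $(2x_{ij}\cdot w_{ij}+|w_{ij}|^2)(x_{ij}+w_{ij})$ equals $2(x_{ij}\cdot u_{ij})x_{ij}+O(\varrho|Du|_i)$, and the last factor equals $\phi_{ij}+O(\varrho|D\phi|_i)$. In each vertex term, the coefficient is $\gamma_i+O(\gamma\varrho)$. This proves (b). \qed

\subsection*{Proof of Lemma \ref{lem:decay}}
Let $A=L+h^2I$. By \eqref{eq:gard},
\[
\langle A\phi,\phi\rangle\ge c\|D\phi\|^2,\qquad |\langle Av,\phi\rangle|\le C\sum_i|Dv|_i|D\phi|_i .
\]
For $a\in\R^3$ we write $Pa=(P_ia)_i$. This field is tangent, so $|D(Pa)|_i\le Ch|a|$. For scalar weights $\zeta_i$, expanding each edge term gives
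\begin{equation}\label{eq:ims}
\langle Az,\zeta^2z\rangle=\langle A\zeta z,\zeta z\rangle-2\sum_{ij\in\cE}(\zeta_i-\zeta_j)^2(x_{ij}\cdot z_i)(x_{ij}\cdot z_j).
\end{equation}
The same identity holds with $L$ in place of $A$.

\emph{Step 1: a static estimate.} We claim that there is a constant $\beta\in(0,1)$ such that, for every $v$ and $1\le l\le r\le1/h$,
\begin{equation}\label{eq:ell}
E(v,l)\le C(l/r)^\beta\Big(E(v,r)+r^2\sum_{B_r}|(Av)_i|^2\Big).
\end{equation}
Let $M\le b\le1/(Mh)$, and let $a$ be the mean of $v$ over $B_{4b}\setminus B_b$. Put
\[
\eta_i=\min\{1,(3-|x_i-x_o|/b)_+\},\qquad \phi=\eta(v-Pa),\qquad z=v-\phi .
\]
On $B_{2b-1}$ we have $|Dz|_i\le Ch|a|$. Since $|v_i-P_ia|\le|v_i-a|+|\nu_i\cdot v_i|$, on the rest of $B_{4b}$ we have
\[
|Dz|_i\le C\big(|Dv|_i+h|a|+b^{-1}|v_i-a|\big).
\]
Jensen's inequality gives $h^2b^2|a|^2\le C\sum_{B_{4b}\setminus B_b}h^2|v_i|^2$. The annulus inequality of Lemma~\ref{lem:geo}(c) therefore yields
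\[
E(z,4b)\le C\big(E(v,Mb)-E(v,b/M)\big).
\]
The field $\phi$ vanishes outside $B_{3b}$, so the ball inequality and the count in Lemma~\ref{lem:geo}(c) give $\|\phi\|\le Cb\|D\phi\|$. From $\langle A\phi,\phi\rangle=\langle Av,\phi\rangle-\langle Az,\phi\rangle$ we get
\[
\|D\phi\|^2\le C\Big(E(z,4b)+b^2\sum_{B_{3b}}|(Av)_i|^2\Big).
\]
Since $v=\phi+z$, there is a constant $C_1\ge1$ with
\[
E(v,b/M)\le C_1\Big(E(v,Mb)-E(v,b/M)+b^2\sum_{B_{Mb}}|(Av)_i|^2\Big).
\]
With $\theta=C_1/(C_1+1)\in[\frac12,1)$, this gives
\[
E(v,b/M)\le\theta E(v,Mb)+b^2\sum_{B_{Mb}}|(Av)_i|^2 .
\]
Iterate with $b=r/M,r/M^3,\dots$ while $b\ge M$. Since $M^{-4}<\theta$, this proves \eqref{eq:ell} with $M^{-2\beta}=\theta$.

\emph{Step 2: the linear flow.} Let $32\le r\le1/h$. Suppose that a smooth curve $v$ satisfies $\dot v+Av=0$ at the vertices of $B_{r/2}$ during $[\tau_0-r^2,\tau_0]$. Write $\Phi=\Phi(v,r)$.

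Take a cutoff $0\le\eta\le1$ of slope $O(1/r)$, equal to $1$ on $B_{r/4}$ and to $0$ outside $B_{r/2}$. Define
\[
I_\eta=2\sum_{ij\in\cE}\eta_i\eta_j(x_{ij}\cdot v_{ij})^2+\sum_i\eta_i^2\big(\gamma_i(\nu_i\cdot v_i)^2+h^2|v_i|^2\big),
\]
so that $0\le I_\eta\le CE(v,r)$. Pair the equation with $\eta^2\dot v$, and use
\[
(\eta^2\dot v)_{ij}=\eta_i\eta_j\dot v_{ij}+(\eta_i-\eta_j)(\eta_i\dot v_i+\eta_j\dot v_j).
\]
Young's inequality gives $\|\eta\dot v\|^2+\dot I_\eta\le Cr^{-2}E(v,r)$. At some time in the first half of the interval, $I_\eta\le Cr^{-2}\Phi$. Integrating from that time,
\begin{equation}\label{eq:dt}
\int_{\tau_0-r^2/2}^{\tau_0}\sum_{B_{r/4}}|\dot v_i|^2\,d\tau\le Cr^{-2}\Phi .
\end{equation}
The derivative $\dot v$ satisfies the same equation as $v$. Let $\zeta$ be a similar cutoff, equal to $1$ on $B_{r/16}$ and to $0$ outside $B_{r/8}$. By \eqref{eq:ims},
\[
\frac d{d\tau}\|\zeta\dot v\|^2+c\|D(\zeta\dot v)\|^2\le Cr^{-2}\sum_{B_{r/4}}|\dot v_i|^2 .
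\]
By \eqref{eq:dt}, $\|\zeta\dot v\|^2\le Cr^{-4}\Phi$ at some time in $[\tau_0-r^2/2,\tau_0-r^2/4]$. On $\mathcal I=[\tau_0-r^2/4,\tau_0]$ we therefore have
\[
\sup_{\mathcal I}\sum_{B_{r/32}}|\dot v_i|^2+\int_{\mathcal I}E(\dot v,r/32)\,d\tau\le Cr^{-4}\Phi .
\]
The fundamental theorem of calculus then gives $\sup_{\mathcal I}E(v,r/32)\le Cr^{-2}\Phi$. Apply \eqref{eq:ell} at each time in $\mathcal I$, with radius $r/32$ and $Av=-\dot v$, and integrate. We obtain
\begin{equation}\label{eq:lin}
\Phi(v,l)\le C(l/r)^{2+\beta}\Phi(v,r),\qquad 1\le l\le r/32 .
\end{equation}

\emph{Step 3: the nonlinear flow.} Replace $u$ by $e^{-h^2(\tau-\tau_0)}u$. This changes the local energies by a factor of at most $e^2$, and replaces $L$ by $A$ in Lemma~\ref{lem:coord}(b).

Let $r\ge32$. Define $\psi$ to vanish outside $B_{r/2}$ and at time $\tau_0-r^2$, and to solve the linear system $\dot\psi+A\psi=\dot u+Au$ on $B_{r/2}$. Pairing this system with $\psi$ gives
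\[
\frac d{d\tau}\|\psi\|^2+c\|D\psi\|^2\le C\epsilon^2E(u,r).
\]
Hence $\Phi(\psi,r)\le C\epsilon^2\Phi(u,r)$. Applying \eqref{eq:lin} to $v=u-\psi$, we find
\[
\Phi(u,l)\le C_2\big((l/r)^{2+\beta}+\epsilon^2\big)\Phi(u,r),\qquad 1\le l\le r/32,
\]
where $C_2$ does not depend on $\epsilon$. Put $\alpha=\beta/4$. Choose $\vartheta\le1/32$ with $2C_2\vartheta^{\beta/2}\le1$, and then require $\epsilon^2\le\vartheta^{2+\beta}$. Whenever $\vartheta r\ge1$, we get $\Phi(u,\vartheta r)\le\vartheta^{2+2\alpha}\Phi(u,r)$. Iteration and the monotonicity of $\Phi$ in the radius prove the lemma. \qed

\subsection*{Proof of Lemma \ref{lem:point}}
\emph{Step 1: the scale of one edge.} Write $Pu=(P_iu_i)_i$ and put
\[
q_i=|\nabla(Pu)|_i+|\nu_i\cdot u_i|+h|P_iu_i| .
\]
Then $q_i\le C|Du|_i$, and $\max_iq_i\asymp\varrho$ by Lemma~\ref{lem:coord}(a). The term containing $\gamma$ in Lemma~\ref{lem:coord}(c) is normal and dissipative. Hence $|P_i\dot u_i|$, $\frac d{d\tau}|\nu_i\cdot u_i|$ and $\frac d{d\tau}|u_i|$ are all at most $|F_i|$ almost everywhere. It follows that
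\[
\dot q_o\le C\sum_{j\in B_2}q_j,\qquad \frac d{d\tau}|u_o|\le C\|u\|_\infty .
\]
Gr\"onwall's inequality proves \eqref{eq:short} when $\tau_0\le M^4$. So assume that $r=\sqrt{\tau_0}\ge M^2$; for small $h_0$ this includes $\tau_0=h^{-2}$. Averaging over the last unit of time and using Lemma~\ref{lem:decay}, we get
\begin{equation}\label{eq:q}
q_o(\tau_0)^2\le C\Phi(u,2)\le Cr^{-2-2\alpha}\Phi(u,r).
\end{equation}

\emph{Step 2: dyadic averages.} For $l=1,2,4,\dots$ with $l\le r/M^2$, define
\[
\eta_i^l=\min\{1,(2-|x_i-x_o|/l)_+\},\qquad m_l=\frac{\sum_i\eta_i^lP_iu_i}{\sum_i\eta_i^l},
\]
and put $m_{1/2}=P_ou_o$. Apply the ball inequality of Lemma~\ref{lem:geo}(c) to $Pu$, with $Ml$ in place of $r$. It gives $|m_l-m_{l/2}|\le CE(u,M^2l)^{1/2}$.

Next take $\phi=\eta^lPa$ in Lemma~\ref{lem:coord}(b) and in \eqref{eq:gard}. Since $\|D\phi\|\le C|a|$, we obtain $l^2|\dot m_l|\le CE(u,3l)^{1/2}$. Also $|\dot m_{1/2}|\le|F_o|\le C|Du|_o$. Averaging over $[\tau_0-l^2,\tau_0]$ and using Lemma~\ref{lem:decay},
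\[
|m_l-m_{l/2}|(\tau_0)\le Cl^{-1}\Phi(u,M^2l)^{1/2}\le C(l/r)^\alpha r^{-1}\Phi(u,r)^{1/2}.
\]
Sum over $l$, bound the last average by the Cauchy--Schwarz inequality, and use \eqref{eq:q} for the normal component. The result is
\begin{equation}\label{eq:uo}
|u_o(\tau_0)|^2\le Cr^{-2}\Big(\sum_{B_r}|u_i(\tau_0)|^2+\Phi(u,r)\Big).
\end{equation}

\emph{Step 3: the initial data.} Let $\zeta_i=e^{-|x_i-x_o|/r}$. Then $\sum_i\zeta_i^2\le Cr^2$, and $|\zeta_i-\zeta_j|\le C\zeta_i/r$ on edges. Fix $a\in\R^3$ and put $z=u-Pa$. By \eqref{eq:ims}, \eqref{eq:gard} and $h\le1/r$,
\[
\langle Lz,\zeta^2z\rangle\ge c\sum_i\zeta_i^2|Dz|_i^2-Cr^{-2}\|\zeta z\|^2 .
\]
By Lemma~\ref{lem:coord}(b) and \eqref{eq:gard},
\[
|\langle\dot z+Lz,\zeta^2z\rangle|\le C\sum_i\zeta_i^2\big(\epsilon|Dz|_i+h|a|\big)\big(|Dz|_i+|z_i|/r\big).
\]
For small $\epsilon$, these two bounds give
\[
\frac d{d\tau}\|\zeta z\|^2+c\sum_i\zeta_i^2|Dz|_i^2\le Cr^{-2}\|\zeta z\|^2+Ch^2r^2|a|^2 .
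\]
Gr\"onwall's inequality on $[0,r^2]$ yields
\begin{equation}\label{eq:weighted}
\|\zeta z(\tau_0)\|^2+\Phi(u,r)\le C\big(\|\zeta z(0)\|^2+h^2r^4|a|^2\big).
\end{equation}

First take $a=0$. The right side of \eqref{eq:weighted} is then at most $C\min\{r^2\|u(0)\|_\infty^2,\|u(0)\|^2\}$. With \eqref{eq:q} and \eqref{eq:uo}, this proves \eqref{eq:smooth} and the second bound in \eqref{eq:short}.

Now take $a=u_o(0)$, and let $\delta=\delta_\alpha(p(0))$. Since $h|x_{ij}|\le C$, Lemma~\ref{lem:coord}(a) gives, at time zero,
\[
|a|\le C\delta h^{-\alpha},\qquad |z_i|\le|\nu_i\cdot u_i|+|u_i-u_o|\le C\delta\big(1+|x_i-x_o|^\alpha\big).
\]
As $hr\le1$, the right side of \eqref{eq:weighted} is at most $C\delta^2r^{2+2\alpha}$. By \eqref{eq:q}, $q_o(\tau_0)\le C\delta$. Since $o$ was arbitrary, the first bound in \eqref{eq:short} follows. \qed

\subsection*{Proof of Lemma \ref{lem:PL}}
Write $\varrho=\varrho(p)$. The group $\Gamma$ is closed, so some $g\in\Gamma$ minimizes $\|p-gp^*\|$. Then $\|gp^*-p^*\|\le2\varrho\sqrt N$. By Lemma~\ref{lem:geo}(b), applied to affine maps, $g$ moves every point of $\Omega$ by $O(\varrho)$. Since $g$ preserves orientation and $\Omega$ contains three noncollinear points, $|g-\id|\le C\varrho$. By \eqref{eq:move}, $p'=g^{-1}p$ has $\varrho(p')\le C\varrho$. After decreasing $\epsilon$, Lemma~\ref{lem:coord} applies to $p'$.

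Let $w',u'$ be the coordinates of $p'$. Minimality gives $w'\perp\cK$, so $\|\Pi u'\|\le C\varrho\|u'\|$ by Lemma~\ref{lem:coord}(a). The last term in the first inequality of \eqref{eq:gard} can therefore be absorbed. With Lemma~\ref{lem:coord}(b), this gives
\[
c\|Du'\|^2\le-\langle\dot u',u'\rangle\le C\|\nabla_w\widehat W(p')\|\,h^{-1}\|Du'\| .
\]
Thus
\[
\|\nabla_w\widehat W(p')\|^2\ge ch^2\|Du'\|^2\ge ch^2\widehat W(p').
\]
Both ends of this inequality are invariant under $\Gamma$, which proves the first claim. At an equilibrium we get $u'=0$, hence $w'=0$ and $p=gp^*$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
We work in the time $\tau$ and put $T=h^{-2}$. Fix $\epsilon$ so that Lemmas~\ref{lem:coord}--\ref{lem:PL} hold, and take $\epsilon_0$ much smaller. Let $[0,T^*)$ be the maximal interval on which $\varrho<\epsilon$. The solution is bounded there, so a finite $T^*$ would be a time at which $\varrho=\epsilon$.

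By \eqref{eq:short}, $\varrho\le C\delta\le\epsilon/2$ up to time $\min\{T,T^*\}$. Hence $T^*>T$. Taking $\phi=u$ in Lemma~\ref{lem:coord}(b) and using \eqref{eq:gard} gives
\[
\frac d{d\tau}\|u\|^2+c\|Du\|^2\le Ch^2\|u\|^2 .
\]
Therefore $\sup_{[0,T]}\|u\|^2+\int_0^T\|Du\|^2d\tau\le C\|u(0)\|^2$. Since $\widehat W$ is nonincreasing and at most $C\|Du\|^2$, we have
\[
\widehat W(T)\le Ch^2\|u(0)\|^2 .
\]
By Lemma~\ref{lem:PL}, $\widehat W$ decays at rate $ch^2$ on $[T,T^*)$. The same lemma gives $\|\dot w\|\le-Ch^{-1}\frac d{d\tau}\widehat W^{1/2}$ while $\widehat W>0$. If $\widehat W$ vanishes, the solution is stationary. In either case,
\begin{equation}\label{eq:tail}
\|w(\tau')-w(\tau)\|\le Ce^{-ch^2\tau}\|u(0)\|,\qquad T\le\tau\le\tau'<T^* .
\end{equation}
It follows that $\|u(\tau)\|\le C\|u(0)\|\le Ch^{-1}\|u(0)\|_\infty$ on all of $[0,T^*)$. For $\tau\ge T$, apply \eqref{eq:smooth} on the interval $[\tau-T,\tau]$:
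\[
\varrho(p(\tau))\le Ch^{1+\alpha}\|u(\tau-T)\|\le Ch^\alpha\|u(0)\|_\infty\le C\delta\le\epsilon/2 .
\]
Thus $T^*=\infty$, and $\varrho\le C\delta$ at all times. Summing the bound $|w_{ij}|\le C\delta$ for edges along the paths of Lemma~\ref{lem:geo}(a) proves \eqref{eq:main2}.

By \eqref{eq:tail}, the solution converges to a point $p^\infty$, which is an equilibrium. Lemma~\ref{lem:PL} gives $p^\infty=gp^*$ with $g\in\Gamma$ and $|g-\id|\le C\delta$. The curve $g^{-1}p$ is again a solution, and by \eqref{eq:move} it has $\varrho\le C\delta\le\epsilon$. For all $\tau\ge0$, its coordinates $u'$ satisfy
\[
\|u'(\tau)\|\le C\|w(\tau)-w^\infty\|\le Ch^{-1}e^{-ch^2\tau}\|w(0)\|_\infty .
\]
Apply the second bound in \eqref{eq:smooth} to this solution on $[\tau-T,\tau]$. For $\tau\ge T$ we obtain
\[
\|w(\tau)-w^\infty\|_\infty\le Ce^{-ch^2\tau}\|w(0)\|_\infty .
\]
For $\tau\le T$, the same bound follows from the case $\tau=T$ and \eqref{eq:short}. Since $h^2\tau=\kappa_1h^4t$, this is \eqref{eq:main1}.

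Finally, $|x_{ij}|\ge1/\Lambda$ for $i\ne j$, so $\delta_\alpha(p)\le C\|w\|_\infty$ whenever $\|w\|_\infty\le1$. This proves the last assertion. \qed

\end{document}
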